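# Learning Well-Conditioned Gaussian Graphical Models of Treewidth k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian graphical models (GGMs) of small treewidth permit exact inference, but fitting one by maximum likelihood is NP-hard. When the data are well conditioned, the Chow-Liu tree recovers an $\Omega(1/k)$ fraction of the log-likelihood gain of the best model of treewidth $k$. We determine how far this can be improved in polynomial time, up to the exponent of a logarithm. We prove two results. 1) Conditioning on nested sets of feedback nodes gives a randomized algorithm with approximation ratio $O(k/\log k)$. 2) For some constant $c>0$, a ratio of $ck/\log^4 k$ is NP-hard to achieve. This holds even if the covariance matrix is arbitrarily close to the identity and the learner may use any constant treewidth. Both results also hold for the maximum-weight spanning $k$-tree problem.

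## 1 Introduction

A Gaussian graphical model describes a multivariate normal distribution by a graph whose missing edges are zeros of the inverse covariance matrix. Denser graphs fit data better, and they make inference more expensive. A standard compromise is to bound the treewidth by a constant $k$ and to maximize the likelihood under that bound.

For $k=1$, the Chow-Liu algorithm solves this problem exactly [2]. For larger $k$, structure learning is NP-hard [4]. Approximate solutions are measured by their *gain*, the increase in log-likelihood over the model with no edges. The algorithm of [3] approximates the best gain within a factor $8^k k!(k+1)!$ for arbitrary data. Srebro [4, Sections 7 and 8] pointed out the large gap between this guarantee and the known hardness, and suggested that a ratio independent of $k$ might be possible.

Well-conditioned Gaussian data are a favorable case for this question. Up to a constant factor, the gain of a chordal graph is then the sum of the squared correlations on its edges. Learning thus becomes the classical problem of finding a heaviest subgraph of treewidth $k$, also called the *maximum-weight spanning $k$-tree* problem. A graph of treewidth $k$ is a union of $k$ forests, so the Chow-Liu tree already has ratio $O(k)$. To our knowledge, neither an $o(k)$ ratio nor a lower bound growing with $k$ has been published for this case.

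A related method is the conditioned Chow-Liu algorithm of Liu and Willsky [1]. They show that if a few *feedback nodes* are joined to all other nodes, then learning the remaining edges is the same problem for the conditional distribution. A feedback node may have any degree, and it costs only one unit of width. Our models resemble a recursive form of theirs, in which different parts of the graph condition on different nested sets of feedback nodes.

In particular, we give an algorithm with ratio $O(k/\log k)$ that selects the nested sets by linear programming. We then show that selecting them much better is NP-hard, which gives a lower bound of $\Omega(k/\log^4 k)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio is therefore
$$k/(\log k)^{\Theta(1)}.$$
So the worst-case guarantee of the Chow-Liu tree can be improved, but only by a polylogarithmic factor.

**Related Work.** The closest work is [3, 4]. Our nested models are the *windmill farms* of [3], which also uses a linear program over paths. Their approximation power is studied further in [5]. The new elements of our algorithm are constraint (4) below and the percolation argument showing that it can be imposed. Other methods for learning thin junction trees use graph cuts [6] or convex relaxations [7]. Spanning $k$-trees are studied in [8], and the authors of [9] improve on the spanning tree for $k=2$ with unit weights.

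Our proofs borrow several ideas. Proposition 1 is a version of the submodularity-ratio argument of [10], and we round along a tree as in [11]. The covering test in our reduction comes from the hardness of set cover [12, 13]. Nesting such tests along a tree follows the hardness proof for group Steiner trees [14]. We combine this with merge-and-reduce sampling from streaming algorithms [15, 16], whose robustness to adaptive inputs was observed in [17].

## 2 Preliminaries

Let $V$ be a set of $n$ nodes. A graph on $V$ is *chordal* if the nodes can be ordered so that, for each $v$, the set $\mathrm{pa}(v)$ of earlier neighbors of $v$ is a clique. Its treewidth is then $\max_v|\mathrm{pa}(v)|$. Every graph is contained in a chordal graph of the same treewidth, and adding edges never lowers our objectives. We therefore consider only chordal solutions.

The input is an empirical covariance matrix $\hat\Sigma\succ0$. Let $R$ be its correlation matrix, with smallest eigenvalue $\lambda\le1$ and largest eigenvalue $\Lambda$. Mutual information is computed under $\mathcal N(0,\hat\Sigma)$. The gain per sample of a chordal graph $G$ is [4, 20]
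$$\mathrm{val}(G)=\sum_{v\in V}f(v,\mathrm{pa}(v)),\tag{1}$$
where $f(v,S)=I(x_v;x_S)$ is the *Gaussian score*.

We also use (1) with the *additive score* $f(v,S)=\sum_{u\in S}w_{uv}$ for given edge weights $w_{uv}\ge0$. This is the spanning $k$-tree problem. Both scores vanish at $S=\emptyset$ and are nondecreasing in $S$.

Let $\mathrm{OPT}_k$ be the largest value of a graph of treewidth at most $k$. An algorithm has ratio $r$ if its output has expected value at least $\mathrm{OPT}_k/r$. As in [3], polynomial time means polynomial for each fixed $k$. We treat scores as exact numbers, since polynomially many bits of precision change the bounds negligibly.

## 3 Gaussian Graphical Models with Nested Feedback Sets

Suppose that a set $F$ is fully connected and joined to every other node. If we order $F$ first, each other node has a score of the form
$$I(x_v;x_{F\cup S})=I(x_v;x_F)+I(x_v;x_S\mid x_F).$$
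The first term does not depend on the remaining edges. The second is the score for the conditional covariance matrix, which is a Schur complement. This is why the conditioned Chow-Liu algorithm [1] is exact when the remaining edges form a tree.

A single set $F$ does not improve the approximation ratio. Consider many disjoint cliques of size $k+1$ with unit weights. A tree together with $k-1$ feedback nodes captures only a $2/(k+1)+o(1)$ fraction of the weight.

We therefore condition repeatedly. Given a rooted forest, its *nested model* joins each node to all of its ancestors. Conditioning on a root splits its tree into independent nested models. If every root-to-leaf path has at most $T$ nodes, the graph is chordal with treewidth less than $T$.

In a nested model, a node will keep only a few of its optimal parents. The next proposition shows that a random few carry their share of the score. It is proved in Appendix A using the conditional edge weights $I(x_v;x_u\mid x_F)$, which also appear in [1].

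**Proposition 1.** *Let $\gamma=\lambda^2$ for the Gaussian score and $\gamma=1$ for the additive score. Let $S\subseteq V\setminus\{v\}$ be nonempty, and let $B$ be a uniformly random subset of $S$ of size $j$. Then*
$$\mathbb E f(v,B)\ge\gamma\,\frac{j}{|S|}\,f(v,S).\tag{2}$$

Taking $j=1$ shows that the Chow-Liu tree has ratio at most $k/\gamma$.

## 4 Learning GGMs of Treewidth k

In this section, we first improve on the Chow-Liu ratio by a logarithmic factor. We then show that no polynomial-time method improves on it by more than a polylogarithmic factor.

### 4.1 When the Learner Uses Treewidth at Most k

The intuition is as follows. In the unknown optimal graph, declare each node a feedback node with probability $\rho$, a small multiple of $(\log k)/k$. By Proposition 1, each node keeps about a $\rho$ fraction of its score if it conditions only on its feedback parents. At this density, the feedback nodes typically arrange themselves in shallow trees.

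Moreover, no node relies on any particular other node with probability more than $\rho$. This is a linear condition. Imposing it lets us round a linear program with only a constant loss.

Set
$$\rho=\frac{\ln k}{10k},\qquad m=\lceil2k\rho\rceil,\qquad T=\lceil2(m+1)(1-\rho)^{-k}\rceil .$$
Since $(1-\rho)^{-k}\le e^{2k\rho}=k^{1/5}$, we have $T=O(k^{1/5}\log k)$. Hence there is an absolute constant $k_0$ such that $T\le k$ and $T^3\rho\le1/4$ for all $k\ge k_0$.

A *chain* $p$ is a nonempty sequence of at most $T$ distinct nodes, with last node $\mathrm{end}(p)$. We write $p\prec p'$ if $p$ is a proper prefix of $p'$, and $pv$ for $p$ followed by $v$. Let $\tilde f(p)=\mathbb E f(\mathrm{end}(p),B)$, where $B$ contains each other node of $p$ independently with probability $1/3$.

---

**Algorithm 1: The nested conditioning algorithm**

**Input:** a score $f$ and a width $k\ge k_0$. **Output:** a nested model.

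1. Maximize $\sum_p y_p\tilde f(p)$ over $y\ge0$, subject to
$$\sum_{p:\ \mathrm{end}(p)=v}y_p\le1\quad\text{for all nodes }v,\tag{3}$$
$$\sum_{p'\succ p:\ \mathrm{end}(p')=v}y_{p'}\le\rho\,y_p\quad\text{for all chains }p\text{ and nodes }v.\tag{4}$$
2. Independently for each node $r$, grow a Poisson number of independent trees of chains, with mean $y_{(r)}$. Each tree starts from the chain $(r)$. A chain $p$ in a tree receives each child $pv$ independently with probability $y_{pv}/y_p$.
3. An *occurrence* of $v$ is a tree together with a chain in it that ends at $v$. *Keep* the nodes that have exactly one occurrence.
4. Join each kept node to the kept nodes that precede it on its chain. Leave all other nodes isolated.

---

Proposition 2 gives the guarantee of this algorithm. Its proof is in Appendix B.

**Proposition 2.** *For $k\ge k_0$, Algorithm 1 runs in expected time $n^{O(T)}$ times a polynomial in the input length. It returns a chordal graph $G$ of treewidth at most $k$ with*
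$$\mathbb E\,\mathrm{val}(G)\ge\frac{\gamma\ln k}{600\,k}\,\mathrm{OPT}_k .$$

For $2\le k<k_0$ we use the Chow-Liu tree. The ratio is thus $O(k/(\lambda^2\log k))$ for GGMs and $O(k/\log k)$ for spanning $k$-trees. No bound on $\Lambda$ is needed, so the data may contain hubs that are correlated with many nodes.

### 4.2 When the Learner May Use Any Constant Treewidth

One might hope to do much better by returning a wider model than the one used for comparison. We show that this does not help.

Our reduction from label cover builds a graph whose high-degree nodes, called *hubs*, lie in $D$ layers. Each hub has many candidate sets of earlier hubs to condition on, one for each label. Bounded treewidth forces almost every hub to use just one of them. If the instance is satisfiable, the choices agree along paths through all $D$ layers. If it is far from satisfiable, the best path in a typical tree of candidates has only $O(\sqrt{D\log D})$ agreeing hubs.

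Taking $D=k$ would give a gap of about $\sqrt k$. To enlarge the gap, we take $D$ close to $k^2$ and discard layers at random along the way, so that at most $k$ are alive at any time. A satisfying labeling does not care which layers survive. Any other solution must commit to its hubs before the later discards are known. As a result, only $O(\log^3k)$ of its agreeing hubs survive, out of $\Omega(k/\log k)$ surviving layers.

**Proposition 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$ and every constant $K\ge k$. It is NP-hard to find a chordal graph $G$ of treewidth at most $K$ with*
$$\mathrm{val}(G)\ge\frac{\ln^4k}{c\,k}\,\mathrm{OPT}_k .$$
*This holds for the additive score with weights in $\{0,1\}$. For every fixed $\eta>0$, it also holds for the Gaussian score when all eigenvalues of $R$ lie in $[1-\eta,1+\eta]$.*

The construction and the proof are in Appendix C.

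## 5 Future Directions

Our results leave the exponent of the logarithm between 1 and 4. They are also asymptotic: the constant $k_0$ is large, and we have not run experiments. The best ratios for the small widths used in practice remain open. Finally, the analysis of Algorithm 1 uses only monotonicity and (2), so it would be useful to identify the discrete distributions whose scores satisfy (2).

# Appendix

## A Proof of Proposition 1

We first compare the Gaussian score with a sum of squared correlations.

**Lemma 1.** *For $v\notin S$,*
$$\frac1{2\Lambda}\sum_{u\in S}R_{uv}^2\ \le\ I(x_v;x_S)\ \le\ \frac1{2\lambda^2}\sum_{u\in S}R_{uv}^2\ \le\ \frac1{\lambda^2}\sum_{u\in S}I(x_v;x_u).$$

*Proof.* Let $r=(R_{uv})_{u\in S}$ and $\theta=r^{\top}R_S^{-1}r$. Then $I(x_v;x_S)=-\frac12\ln(1-\theta)$ and $\|r\|^2/\Lambda\le\theta\le\|r\|^2/\lambda$. The number $1-\theta$ is the reciprocal of a diagonal entry of $R_{S\cup\{v\}}^{-1}$, so $1-\theta\ge\lambda$. The first two inequalities follow from $\theta\le-\ln(1-\theta)\le\theta/(1-\theta)$. The last follows from $R_{uv}^2\le-\ln(1-R_{uv}^2)=2I(x_v;x_u)$. ∎

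*Proof of Proposition 1.* For the additive score, (2) holds with equality.

For the Gaussian score, fix $F\subsetneq S$ and condition the standardized variables on $x_F$. The inverse of the conditional covariance matrix is a principal submatrix of $R^{-1}$. So the conditional covariance matrix has all eigenvalues at least $\lambda$. Its diagonal entries are at most 1, so the conditional correlation matrix also has all eigenvalues at least $\lambda$. Lemma 1 for the conditional distribution gives
$$f(v,S)-f(v,F)\le\frac1\gamma\sum_{u\in S\setminus F}I(x_v;x_u\mid x_F)=\frac1\gamma\sum_{u\in S\setminus F}\big[f(v,F\cup\{u\})-f(v,F)\big].$$

Let $s=|S|$, and let $g_j$ be the average of $f(v,F)$ over the subsets $F\subseteq S$ of size $j$. Averaging the last inequality gives, for $j<s$,
$$g_{j+1}\ge g_j+\frac{\gamma}{s-j}(g_s-g_j).$$
The right side is nondecreasing in $g_j$ because $\gamma\le1$. Hence $g_j\ge\gamma jg_s/s$ implies
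$$g_{j+1}\ge\Big(\frac{\gamma j}{s}+\frac{\gamma(1-\gamma j/s)}{s-j}\Big)g_s\ge\frac{\gamma(j+1)}{s}g_s .$$
The claim follows by induction from $g_0=0$. ∎

## B Proof of Proposition 2

### B.1 Lemmas

Lemma 2 shows that the linear program has a large value. Lemma 3 shows that rounding loses only a constant factor.

**Lemma 2.** *The optimum of the linear program is at least $\gamma\rho\,\mathrm{OPT}_k/12$.*

*Proof.* Fix an optimal chordal graph, with its ordering and its sets $\mathrm{pa}(v)$. Let $F$ contain each node independently with probability $\rho$.

Define a walk that moves from a node $u$ to the latest node of $\mathrm{pa}(u)\cap F$, and stops if this set is empty. Let $W(v)$ be the walk started at $v$, written in reverse so that it ends at $v$. For every chain $p$, put
$$y_p=\Pr[W(\mathrm{end}(p))=p].$$

*Feasibility.* Constraint (3) is immediate. For (4), let $u=\mathrm{end}(p)$. The left side is zero unless $u$ is earlier than $v$, and in that case it is at most $\Pr[u\in W(v),\ W(u)=p]$. The event $u\in W(v)$ requires $u\in F$, and it depends only on the membership in $F$ of $u$ and later nodes. The walk $W(u)$ depends only on nodes earlier than $u$. The two events are independent, so the probability is at most $\rho y_p$.

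*The walk visits all feedback parents.* Fix $v$ with $s=|\mathrm{pa}(v)|\ge1$, and let $B=\mathrm{pa}(v)\cap F$. Let $w\in B$, and suppose the walk is at a node $u$ with $w\in\mathrm{pa}(u)$, as it is initially. The next node $u'$ exists, and it is either $w$ or later than $w$. In the second case, $w$ and $u'$ both lie in the clique $\mathrm{pa}(u)$, so $w\in\mathrm{pa}(u')$. The walk always moves to earlier nodes, so it reaches $w$. Hence $B\subseteq W(v)$.

*The walk is short.* Condition on $B$. The walk takes one step at each of its nodes, counting the final stop as a step. Call a step *good* if it stops or moves into $B$. There are at most $|B|+1$ good steps.

Given the walk up to a node $u$, the nodes earlier than $u$ and outside $\mathrm{pa}(v)$ still belong to $F$ independently with probability $\rho$. The step at $u$ is good if $\mathrm{pa}(u)\setminus\mathrm{pa}(v)$ misses $F$, which has probability at least $(1-\rho)^k$. Therefore
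$$(1-\rho)^k\,\mathbb E\big[|W(v)|\ \big|\ B\big]\le|B|+1 .$$
By Markov's inequality, $\Pr[|W(v)|\le T\mid B]\ge1/2$ whenever $|B|\le m$.

*The value.* Let $B'$ contain each element of $B$ independently with probability $1/3$. By monotonicity, the chains ending at $v$ contribute at least $\frac12\mathbb E[f(v,B')\mathbf 1_{|B|\le m}]$ to the objective. Given $|B|$ and $|B'|$, the set $B'$ is a uniformly random subset of $\mathrm{pa}(v)$ of its size. By (2), the contribution is at least
$$\frac{\gamma f(v,\mathrm{pa}(v))}{6s}\,\mathbb E\big[|B|\mathbf 1_{|B|\le m}\big].$$
Since $m\ge2k\rho$, Markov's inequality gives
$$\mathbb E\big[|B|\mathbf 1_{|B|\le m}\big]=s\rho\Pr[\mathrm{Bin}(s-1,\rho)<m]\ge s\rho/2 .$$
Summing over $v$ proves the lemma. ∎

**Lemma 3.** *For any feasible $y$, Steps 2–4 return a nested model $G$ of treewidth less than $T$ with $\mathbb E\,\mathrm{val}(G)\ge\frac15\sum_py_p\tilde f(p)$.*

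*Proof.* By (4), the probabilities in Step 2 are at most $\rho$. If a kept node precedes another on its chain, then its unique occurrence is the corresponding prefix in the same tree. So the kept nodes inherit a forest order, and $G$ is its nested model.

The trees form a Poisson process on a finite set. That is, the numbers of trees of each possible shape are independent Poisson variables. The expected number of trees containing a chain $p$ is $y_p$.

We first bound collisions. Condition one tree on containing $p$. Let $p'$ be a chain with the same first node that is not a prefix of $p$, and let $p''$ be the longest common prefix of $p$ and $p'$. Then $p'$ is present with probability $y_{p'}/y_{p''}$. There are at most $T$ choices of $p''$, so (4) gives, for every node $w$,
$$\mathbb E[\text{number of occurrences of }w\text{ in this tree that are not prefixes of }p]\le T\rho.\tag{5}$$

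Next let $u\ne w$. By (3) and (4), the chains that pass through $w$ and end at $u$ have total $y$-value at most $\rho$. Together with (3) and (5), this gives
$$\mathbb E[\text{number of trees in which both }u\text{ and }w\text{ occur}]\le(T+1)\rho.\tag{6}$$

Now fix a chain $p$ with $y_p>0$, and let $v=\mathrm{end}(p)$. Let $Y_p$ be the score of $v$ in $G$ if $v$ is kept with chain $p$, and 0 otherwise. Then $\mathrm{val}(G)=\sum_pY_p$.

A Poisson variable $N$ satisfies $\mathbb E[Ng(N)]=\mathbb E[N]\,\mathbb E[g(N+1)]$. Applying this to every shape that contains $p$ gives $\mathbb EY_p=y_p\,\mathbb E^*Y_p$. Here $\mathbb E^*$ refers to the process with one independent extra tree, conditioned to contain $p$. In that experiment, consider the following events.

* The extra tree has no second occurrence of a node of $p$. By (5), this has probability at least $1-T^2\rho\ge3/4$.
* No other tree contains two different nodes of $p$. By (6), this has probability at least $1-\binom T2(T+1)\rho\ge3/4$.
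* For each node $u$ of $p$, the event $\mathcal E_u$ that no other tree contains $u$ as its only node of $p$. By (3), $\Pr[\mathcal E_u]\ge1/e>1/3$.

These events are mutually independent, because they concern the extra tree and disjoint sets of shapes. When the first two hold, a node $u$ of $p$ is kept exactly when $\mathcal E_u$ holds. By monotonicity of $f$,
$$\mathbb E^*Y_p\ge\frac9{16e}\tilde f(p)\ge\frac15\tilde f(p).\qquad∎$$

### B.2 Proof of Proposition 2

The linear program has $n^{O(T)}$ variables and constraints, and the expected number of trees is at most $n$. This gives the running time. By Lemmas 2 and 3, the output has treewidth less than $T\le k$ and expected value at least $\gamma\rho\,\mathrm{OPT}_k/60$. Substituting the value of $\rho$ completes the proof. ∎

## C Proof of Proposition 3

### C.1 Preliminaries

We use two properties of chordal graphs.

**Lemma 4.** *Let $G$ be chordal with treewidth at most $K$.*

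*(a) If $u$ and $u'$ are independent and each is uniform on a set of at least $M$ nodes, then they are equal or adjacent with probability at most $(2K+1)/M$.*

*(b) Two distinct nonadjacent nodes have at most $K$ common neighbors.*

*Proof.* For (a), the events $u=u'$, $u\in\mathrm{pa}(u')$ and $u'\in\mathrm{pa}(u)$ have probabilities at most $1/M$, $K/M$ and $K/M$. For (b), the common neighbors are pairwise adjacent, since $G$ has no chordless 4-cycle. With either of the two nodes they form a clique, and cliques have size at most $K+1$. ∎

A *label cover* instance consists of a simple biregular bipartite graph with sides $Q$ and $Q'$, alphabets $A$ and $A'$, and a map $\pi_{qr}:A\to A'$ for each edge $(q,r)$. A labeling $\sigma$ of both sides satisfies the edge if $\pi_{qr}(\sigma(q))=\sigma(r)$.

We use the following consequence of the PCP theorem and parallel repetition [18, 19], in the regular form obtained in [13]. *For every $\varepsilon>0$ there are fixed alphabets, with $|A|\ge2$, for which it is NP-hard to distinguish two cases:*

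* *YES: some labeling satisfies every edge.*
* *NO: every labeling satisfies at most an $\varepsilon$ fraction of the edges.*

Call the elements of $Q\times A$ *literals*. To draw a *test*, choose $r\in Q'$ uniformly, two independent uniform neighbors $q,q'$ of $r$, and a uniform subset $U\subseteq A'$. The test is the set
$$\Theta=\{(q,a):\pi_{qr}(a)\in U\}\ \cup\ \{(q',a):\pi_{q'r}(a)\notin U\}.$$
It contains at most $2|A|$ literals.

**Lemma 5.**

*(a) Every literal lies in $\Theta$ with probability $1/|Q|$.*

*(b) If $\sigma$ satisfies every edge, then $\Theta$ contains exactly one literal of the form $(q,\sigma(q))$.*

*(c) In a NO instance, let $X$ be any set of literals and let $\alpha=\Pr[\Theta\cap X\neq\emptyset]$. Then*
$$\mathbb E|\Theta\cap X|\ge\alpha+\alpha^2/16-\varepsilon/4.$$

*Proof.* The two parts of $\Theta$ are disjoint, even when $q=q'$. Each contains a given literal with probability $1/(2|Q|)$, which proves (a).

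In (b), both $\sigma(q)$ and $\sigma(q')$ project to $\sigma(r)$. This label lies either in $U$ or outside it, so exactly one of the two parts contains a literal of the stated form.

For (c), let $Q_X$ be the set of $q\in Q$ that appear in a literal of $X$, and let $\theta=|Q_X|/|Q|$. Then $\alpha\le2\theta$. Choose $\sigma:Q\to A$ with $(q,\sigma(q))\in X$ for all $q\in Q_X$.

By Jensen's inequality, $q$ and $q'$ both lie in $Q_X$ with probability at least $\theta^2$. The projections of $\sigma(q)$ and $\sigma(q')$ agree with probability at most $\varepsilon$. Indeed, that probability is the expected fraction of satisfied edges when each $r$ is labeled by projecting from a random neighbor.

If both lie in $Q_X$ and the projections differ, then with probability $1/4$ the test contains both $(q,\sigma(q))$ and $(q',\sigma(q'))$. Hence
$$\mathbb E|\Theta\cap X|\ge\alpha+\Pr[|\Theta\cap X|\ge2]\ge\alpha+(\theta^2-\varepsilon)/4\ge\alpha+\alpha^2/16-\varepsilon/4 .\qquad∎$$

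### C.2 The Construction

Fix integers $d\ge1$ and $K\ge1$. Put $b=2^d$ and $D=b^2$, and take a label cover instance with $\varepsilon=1/D^2$. Put $N=(2|A|)^{D+1}$ and $M=(3K+1)^2N^3$. All of these numbers are constants.

**The schedule.** Split the *times* $1,\dots,D$ into $b$ consecutive intervals of length $b$. Make these intervals, in order, the leaves of a complete binary tree of height $d$. Every vertex $\nu$ of this tree has a *buffer* $S_\nu$, which is a list of $b$ times. The buffer of a leaf is its interval.

An internal vertex $\nu$, with children $\nu'$ and $\nu''$, has a vector $\xi_\nu$ of $b$ fair coins. The $j$th coin decides whether the $j$th entry of $S_\nu$ is the $j$th entry of $S_{\nu'}$ or that of $S_{\nu''}$. The other entry is *discarded*. Let $S^*$ be the buffer of the root.

Let $t_\nu$ be the last time in the intervals below $\nu$. Write $\xi_{<t}$ for the coins of all $\nu$ with $t_\nu<t$. Let $L_t$ be the set of times up to $t$ that these coins do not discard, with $L_0=\emptyset$. Then
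$$t\in L_t\subseteq L_{t-1}\cup\{t\},\qquad S^*\subseteq L_D,\qquad |L_t|\le(d+1)b.\tag{7}$$
For the last bound, the intervals before the one containing $t$ form at most $d$ maximal complete subtrees. Each contributes one buffer, and the current interval contributes at most $b$ times.

**The hubs.** Define sets of *names* as follows. Let $Z_1=\{1,\dots,M\}$. For $t\ge2$, let $Z_t$ be the set of all functions $A^t\to Z_{t-1}$. A *hub* at time $t\le D$ is any tuple
$$u=(q_1,\dots,q_t;\ \xi_{<t};\ z),\qquad q_i\in Q,\quad z\in Z_t,$$
where $\xi_{<t}$ ranges over all outcomes of those coins.

A *state* at time $t$ is a pair $(u,\mathbf a)$ of such a hub and a *label* $\mathbf a=(a_1,\dots,a_t)\in A^t$. For $t\ge2$, its *parent* is the state with hub $(q_1,\dots,q_{t-1};\xi_{<t-1};z(\mathbf a))$ and label $(a_1,\dots,a_{t-1})$.

**The random tree.** We draw a tree $\omega$ of states. First draw all the coins $\xi$, and start from a dummy root at time 0.

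Each vertex at a time $t<D$ draws an independent test. It gets one child for each literal $(q,a)$ in that test. The child appends $q$ to $(q_1,\dots,q_t)$, appends $a$ to the label, and carries the coins $\xi_{<t+1}$. Its name is drawn independently. At time 1 the name is uniform in $Z_1$. At later times it is uniform among the functions that map the child's label to the name of its parent.

We generate $\omega$ from a uniform *seed*. The seed lists $\xi$ and, for each position in the complete $2|A|$-ary tree of depth $D$, the random choices of one test. For each position at depth $t\ge1$ it also lists a uniform element of $Z_t$. Children occupy positions in a fixed order of the literals. For $t\ge2$, a child's name is the listed function with its value at the child's label overwritten by the parent's name.

There are at most $N$ positions, so the set $\Omega$ of seeds has polynomial size. We identify a seed with the tree it generates.

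**The graph $H$.** Let $\Gamma(\omega)$ be the set of hubs of those states of $\omega$ whose times lie in $S^*$. For each seed $\omega$, create $M$ new nodes called *spokes*, and join each of them to all of $\Gamma(\omega)$. The graph $H$ consists of all hubs, all $M|\Omega|$ spokes, and these edges. It can be built in polynomial time.

### C.3 Lemmas

**Lemma 6.** *In a YES instance, some chordal graph of treewidth at most $(d+1)b$ contains $bM|\Omega|$ edges of $H$.*

*Proof.* Let $\sigma$ satisfy every edge. The *true state* of a hub $u$ at time $t$ has label $(\sigma(q_1),\dots,\sigma(q_t))$. The parent of a true state is true. Let $u_1,\dots,u_t=u$ be the hubs along the ancestry of the true state of $u$. Join $u$ to $u_i$ for all $i\in L_t\setminus\{t\}$, where $L_t$ is computed from the coins carried by $u$.

By (7) and induction on $t$, the set $\{u_i:i\in L_t\}$ is a clique. So, with hubs ordered by time, the earlier neighbors of each hub form a clique of size less than $(d+1)b$.

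By Lemma 5(b), each tree $\omega$ contains a path of true states that reaches time $D$. Its $b$ hubs with times in $S^*\subseteq L_D$ form a clique in $\Gamma(\omega)$. Join each spoke of $\omega$ to this clique, and order the spokes last. ∎

For the remaining lemmas, fix a NO instance and a chordal graph $G$ of treewidth at most $K$ on the nodes of $H$. Call a state *marked* if its hub is adjacent in $G$ to the hub of one of its proper ancestors. Whether a state is marked does not depend on $\omega$.

**Lemma 7.** *The expected number of marked states in $\omega$ is at most $2D$.*

*Proof.* A state at time $t$ determines all its ancestors. Given that the coins agree with those it carries, Lemma 5(a) shows that it appears in $\omega$ with probability
$$\frac1{|Q|^t}\cdot\frac1{|Z_1|}\prod_{i=2}^t\frac{|Z_{i-1}|}{|Z_i|}=\frac1{|Q|^t|Z_t|}.$$
Its unconditional probability is therefore one over the number of hubs at time $t$. So it suffices to show that a uniform hub $u$ at time $t$ has at most 2 marked states in expectation. No state at time 1 is marked, so let $t\ge2$.

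Fix everything in $u$ except its name $z$. Fix labels $\mathbf a\ne\mathbf a'$ and times $i,i'<t$. Let $w$ be the hub of the time-$i$ ancestor of $(u,\mathbf a)$, and let $w'$ be the hub of the time-$i'$ ancestor of $(u,\mathbf a')$.

The names $z(\mathbf a)$ and $z(\mathbf a')$ are independent and uniform. Evaluating a uniform function at a fixed point gives a uniform value, so the names of $w$ and $w'$ are independent and uniform in $Z_i$ and $Z_{i'}$. By Lemma 4(a), $w$ and $w'$ are equal or adjacent with probability at most $(2K+1)/M$.

Otherwise they have at most $K$ common neighbors, by Lemma 4(b). Given $z(\mathbf a)$ and $z(\mathbf a')$, the name $z$ is still uniform on at least $M$ functions, because $|A|^t\ge4$. Hence $u$ is adjacent to both $w$ and $w'$ with probability at most $(3K+1)/M$.

The number of marked states of $u$ is at most 1 plus the number of pairs of them. Its expectation is thus at most $1+|A|^{2D}D^2(3K+1)/M\le2$. ∎

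Let $h(\omega)$ be the largest number of marked states on a path from the root of $\omega$. The next lemma is the only place where we use the NO case.

**Lemma 8.** $\mathbb E\,h(\omega)\le10\,b\sqrt d$.

*Proof.* Condition on $\xi$. For a state $s$, or the dummy root, consider the random subtree grown from $s$. Let $h_s$ be the largest number of marked states on a downward path from $s$, and let $\beta_s$ be the expected number of marked states in the subtree. Both counts include $s$. We show by induction from time $D$ backwards that
$$\mathbb Eh_s^2\le C\beta_s,\qquad C=18+16\ln D.\tag{8}$$
At time $D$ this is clear.

At an earlier time, let $h'$ be the maximum of $h_{s'}$ over the children $s'$ of $s$, or 0 if there are none. Let $\beta'$ be the expected number of marked states strictly below $s$. For $1\le i\le D$, let $\alpha_i=\Pr[h'\ge i]$, and let $\mu_i$ be the expected number of children with $h_{s'}\ge i$. The induction hypothesis gives
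$$\sum_{i=1}^D(2i-1)\mu_i=\mathbb E\sum_{s'}h_{s'}^2\le C\beta' .$$

We may draw a child and its subtree for every literal first, and only then draw the test at $s$. The set $X$ of literals whose child has $h_{s'}\ge i$ is then independent of the test. Lemma 5(c) and Jensen's inequality give
$$\mu_i\ge\alpha_i+\alpha_i^2/16-\varepsilon/4 .$$
The union bound also gives $\mu_i\ge\alpha_i$.

If $s$ is not marked, then $\mathbb Eh_s^2=\sum_i(2i-1)\alpha_i\le C\beta'=C\beta_s$.

If $s$ is marked, then $h_s=1+h'$ and $\beta_s=1+\beta'$. Therefore
$$
\begin{aligned}
\mathbb Eh_s^2&=1+\sum_i(2i-1)\alpha_i+2\sum_i\alpha_i\\
&\le1+C\beta'+\frac{\varepsilon D^2}4+\sum_i\Big(2\alpha_i-\frac{(2i-1)\alpha_i^2}{16}\Big)\\
&\le C\beta'+2+\sum_{i=1}^D\frac{16}{2i-1}\ \le\ C\beta_s ,
\end{aligned}
$$
where the second inequality maximizes each summand over $\alpha_i$. This proves (8).

Apply (8) at the root and average over $\xi$. By Lemma 7, $\mathbb Eh(\omega)^2\le2CD$. Since $D=b^2$ and $C\le41d$, the lemma follows. ∎

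Let $h^*(\omega)$ be the largest number of marked states with times in $S^*$ on a path from the root. This path may be chosen with knowledge of all the coins. We show that it nevertheless keeps few marked states.

**Lemma 9.** $\mathbb E\,h^*(\omega)\le40d^3$.

*Proof.* For a path $P$ from the root, let $c_\nu(P)$ be the number of its marked states with times in $S_\nu$. Put $\ell=\ln(2D^2)\le4d$. We claim that, with probability at least $1-1/b$, all paths $P$ and all internal vertices $\nu$ satisfy
$$c_\nu(P)\le\Big(1+\frac1d\Big)\Big(\frac{c_{\nu'}(P)+c_{\nu''}(P)}2+d\ell\Big).\tag{9}$$

Fix $\nu$, and condition on the whole seed except $\xi_\nu$. This fixes $S_{\nu'}$ and $S_{\nu''}$. It also fixes all states of $\omega$ up to time $t_\nu$, because their hubs do not carry $\xi_\nu$.

The three counts in (9) do not change if we cut $P$ after its last marked state with time at most $t_\nu$. If there is no such state, (9) is trivial. So we need to check only one path for each marked state up to time $t_\nu$.

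For such a path, $c_\nu(P)$ is a sum of $b$ independent Bernoulli variables with total mean $\mu=(c_{\nu'}(P)+c_{\nu''}(P))/2$. Thus $\mathbb E(1+1/d)^{c_\nu(P)}\le e^{\mu/d}$. By Markov's inequality and $\ln(1+1/d)\ge1/(d+1)$, inequality (9) fails with probability at most $e^{-\ell}$.

There are fewer than $b$ internal vertices. By Lemma 7, the total failure probability is at most $b\cdot2D\cdot e^{-\ell}=1/b$. This proves the claim.

Suppose that (9) always holds. Fix $P$, and let $\bar c_i$ be the average of $c_\nu(P)$ over the vertices of height $i$. Then $\bar c_0\le h(\omega)/b$ and $\bar c_i\le(1+1/d)(\bar c_{i-1}+d\ell)$. At the root this gives
$$\bar c_d\le e\,\big(h(\omega)/b+d^2\ell\big).$$

If (9) fails somewhere, we still have $h^*(\omega)\le b$. By Lemma 8,
$$\mathbb Eh^*(\omega)\le1+e\,(10\sqrt d+4d^3)\le40d^3.\qquad∎$$

**Lemma 10.** *The graph $G$ contains at most $43d^3M|\Omega|$ edges of $H$.*

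*Proof.* Let $\kappa(\omega)$ be the size of the largest clique of $G$ inside $\Gamma(\omega)$. Call $\omega$ *bad* if it has two states, neither an ancestor of the other, whose hubs are adjacent in $G$.

Fix two positions, neither an ancestor of the other. Condition on the whole seed except the names listed at these positions. This determines whether the positions are occupied. If both are, their hubs are independent, and each is uniform on at least $M$ hubs. By Lemma 4(a),
$$\Pr[\omega\text{ is bad}]\le N^2(2K+1)/M\le1/(K+1).$$

We always have $\kappa(\omega)\le K+1$. If $\omega$ is not bad, every clique in $\Gamma(\omega)$ comes from states on a single path, and all but the earliest of these states are marked. In that case $\kappa(\omega)\le1+h^*(\omega)$. By Lemma 9,
$$\mathbb E\kappa(\omega)\le2+40d^3.$$

Now consider the $M$ spokes of a seed $\omega$. If the neighbors in $G$ of such a spoke within $\Gamma(\omega)$ form a clique, then $G$ contains at most $\kappa(\omega)$ of its edges in $H$. Every other spoke of $\omega$ is a common neighbor of two nonadjacent nodes of $\Gamma(\omega)$. By Lemma 4(b) there are at most $KN^2$ of those, and together they have at most $KN^3\le M$ edges in $H$.

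So $G$ contains at most $M\sum_\omega(\kappa(\omega)+1)\le43d^3M|\Omega|$ edges of $H$. ∎

### C.4 Proof of Proposition 3

Let $d$ be the largest integer with $(d+1)2^d\le k$. Then $d\le\log_2k$ and $b=2^d>k/(2d+4)$.

For the additive score, give weight 1 to the edges of $H$ and weight 0 to all other pairs. In a YES instance, Lemma 6 gives $\mathrm{OPT}_k\ge bM|\Omega|$. In a NO instance, Lemma 10 bounds the value of every chordal graph of treewidth at most $K$ by $43d^3M|\Omega|$. An algorithm with ratio smaller than
$$\frac b{43d^3}=\Omega\Big(\frac k{\log^4k}\Big)$$
would therefore distinguish the two cases.

For the Gaussian score, we may assume $\eta\le1/2$. Let $A_H$ be the adjacency matrix of $H$, let $n$ be its number of nodes, and let $\Delta=\lceil n/\eta\rceil$. Write $\mathbf e_v$ for the coordinate vectors. Take the samples $\pm(\mathbf e_u+\mathbf e_v)$ for each edge $uv$ of $H$, together with $\Delta-\deg(v)$ copies of $\pm\mathbf e_v$ for each node $v$.

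These samples have mean zero and correlation matrix $R=I+A_H/\Delta$. All eigenvalues of $R$ lie in $[1-\eta,1+\eta]$. By Lemma 1, every chordal graph $G$ satisfies
$$\frac{|E(G)\cap E(H)|}{3\Delta^2}\le\mathrm{val}(G)\le\frac{2\,|E(G)\cap E(H)|}{\Delta^2}.$$
The gap between the two cases thus shrinks by a factor of at most 6, and it remains $\Omega(k/\log^4k)$. ∎
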